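# The Size of Linearizations of Quadratic and Low-Degree 0-1 Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of 0-1 variables is the maximum of a finite set of lower bounding affine functions. Such a *complete set* linearizes, without new variables, every inequality having the function as its left hand side. We show that every quadratic function of $n$ variables, with coefficients of arbitrary sign, has a complete set of at most $8\cdot 2^n/\sqrt n$ members. The bound is best possible up to a constant factor. It cannot be reached with the termwise bounding functions of Balas and Mazzola, of which $2^n/(2\log_2n+9)$ may be needed.

Higher degrees are treated with the help of a recent bound on the average sensitivity of polynomial threshold functions. For $2\le d\le n$, the number of linear inequalities needed in the worst case to replace one inequality of degree at most $d$ is shown to be of order $2^n\min\{1,d/\sqrt n\}$. The worst-case size of a smallest complete set is $o(2^n)$ if and only if $d=o(\sqrt n)$.

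## 1. Introduction

Let $Q=\{1,\dots,n\}$. Every real function on $\{0,1\}^Q$ has a unique expression

$$f(x)=\sum_{j\in N}a_j\prod_{i\in Q_j}x_i \tag{1}$$

with nonzero coefficients $a_j$ and distinct sets $Q_j\subseteq Q$. The largest $|Q_j|$ is the *degree* of $f$, and $f$ is *quadratic* if its degree is at most two. The constraints of a nonlinear 0-1 program thus have the form

$$f(x)\le b. \tag{2}$$

One way to make (2) linear is to introduce a variable for each product [6, 7]. Another is to find a linear system in $x$ alone with the same 0-1 solutions as (2). We call such a system a *linearization*, and write $\tau(f,b)$ for the least number of inequalities in one.

Granot and Hammer [8] linearized (2) by generalized covering inequalities. Balas and Mazzola [4] obtained stronger inequalities from affine functions $g$ that are *lower bounding* for $f$, i.e., satisfy $g\le f$ at all 0-1 points. A set of lower bounding functions is *complete* if at each 0-1 point one of them equals $f$. Theorem 7 of [4] gives a complete set, and Theorems 8 and 9 turn it into a linearization. If $\kappa(f)$ denotes the least size of a complete set, the inequalities $g(x)\le b$ show that

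$$\tau(f,b)\le\kappa(f)\qquad\text{for every } b. \tag{3}$$

Much of [4] is devoted to making these families smaller. How small they can be made is not determined there.

The following is known, with $W_n=\binom n{\lfloor n/2\rfloor}\sim 2^n\sqrt{2/(\pi n)}$. Jeroslow [10] proved that $2^{n-1}$ inequalities always suffice and are sometimes necessary. Monotone constraints were studied in [9, 13, 18], and Olsen [13] showed that they need only $O(2^n/n)$ inequalities. If all nonlinear terms of $f$ are negative, then every maximal chain of 0-1 points has a lower bounding function that is exact on it. Since $W_n$ chains cover the cube (see, e.g., [3]), we have $\kappa(f)\le W_n$ in that case.

For quadratic functions with arbitrary signs, the closest result is the theorem of Spink [16] that there are at most $W_n$ strict local maxima. The number of strict local maxima is, however, only a lower bound on $\kappa(f)$. We know of no earlier upper bound $o(2^n)$ on $\kappa(f)$ for this class.

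In this paper we sharpen Theorems 7–9 of [4] by taking the degree into account. Let $\kappa(n,d)$ and $\tau(n,d)$ be the maxima of $\kappa(f)$ and $\tau(f,b)$ over all $f$ of degree at most $d$ and all $b$. Our main result is

$$W_n\le\tau(n,2)\le\kappa(n,2)\le 8\cdot\frac{2^n}{\sqrt n}. \tag{4}$$

More generally, a function of any degree has a complete set of size at most $8\cdot2^n/\sqrt u$ if it has $u\ge1$ variables no three of which occur in one term. This too is best possible up to a constant factor. For $2\le d\le n$ we also prove

$$\frac{2^n}{24}\min\Big\{1,\frac d{\sqrt n}\Big\}\le\tau(n,d)\le 2^n\min\Big\{\frac12,\frac{5d}{\sqrt n}\Big\}, \tag{5}$$

and we show that $\kappa(n,d)=o(2^n)$ if and only if $d=o(\sqrt n)$. The exact order of $\kappa(n,d)$ for fixed $d\ge3$ is left open.

The upper bounds for general $d$ use the asymptotic Gotsman–Linial bound from the preprint [14], which improves on Kane [11]. Given that bound, (5) is a short deduction. The proof of (4) is elementary and does not use it.

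Section two treats complete sets. It proves a covering theorem for the cube, derives the upper bound in (4), and shows that the bounding functions of [4] cannot achieve it. Section three turns to inequalities and supplies the matching lower bounds. The last section states the construction as a procedure.

## 2. Complete Sets of Lower Bounding Affine Functions

For a 0-1 point $x$, let $|x|$ be its number of ones, $x_S$ its restriction to $S\subseteq Q$, and $x^i$ the point obtained by complementing $x_i$. For fixed $y$, the number of indices in $S$ at which $x$ differs from $y$ is the affine function

$$\delta_S(x,y)=\sum_{i\in S:\,y_i=0}x_i+\sum_{i\in S:\,y_i=1}(1-x_i).$$

We shall use the identity

$$x+y=x^i+y^i\qquad\text{whenever } x_i\ne y_i. \tag{6}$$

A set of 0-1 points is *tight* for $f$ if some lower bounding affine function equals $f$ on it. Thus $\kappa(f)$ is the least number of tight sets that cover the cube. Adding an affine function to $f$ does not change the tight sets.

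We begin with two standard observations. The second is a form of sequential lifting [15].

**Remark 1.** Let $S\subseteq Q$ and $z\in\{0,1\}^{Q\setminus S}$. If $T\subseteq\{0,1\}^S$ is tight for $f(\cdot,z)$, then $T\times\{z\}$ is tight for $f$.

*Proof.* Let $g$ be lower bounding for $f(\cdot,z)$ and equal to it on $T$. Take $g(x_S)-K\delta_{Q\setminus S}(x,z)$ with $K$ sufficiently large. ‖

**Remark 2.** Every function $h$ on $\{0,1\}^m$ has a tight set consisting of $m+1$ affinely independent points.

*Proof.* This is clear for $m=0$. Let $g(x_1,\dots,x_{m-1})$ be lower bounding for $h$ on the face $x_m=0$, with equality at $m$ affinely independent points. Let $\alpha$ be the minimum of $h-g$ on the face $x_m=1$. Then $g+\alpha x_m$ is lower bounding for $h$. It equals $h$ at those $m$ points and at a point with $x_m=1$. ‖

Remark 2 gives no control over where the points lie. The next two theorems show that none is needed, provided the same points can be used in all parallel faces.

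Let $V$ be a nonempty set of indices. A *pattern system* on $V$ assigns to every nonempty $S\subseteq V$ with $|S|^2\le|V|$ an arbitrary set $\Delta_S\subseteq\{0,1\}^S$ of $|S|+1$ points. Its *tiles* are the sets

$$\Delta_S\times\{y\},\qquad y\in\{0,1\}^{V\setminus S}.$$

A pattern system on $V$ restricts to one on any nonempty $I\subseteq V$. The product of a tile on $I$ with a point of $\{0,1\}^{V\setminus I}$ is a tile on $V$.

We first cover a fixed fraction of the cube. The second moment estimate in the proof is of the kind used for detecting a planted subset; see [1].

**Theorem 1.** For every pattern system on a set $I$ of $v$ indices, there are $\lceil 2^v/(3\sqrt v)\rceil$ tiles that leave at most $0.82\cdot2^v$ points of $\{0,1\}^I$ uncovered.

*Proof.* Let $m=\lfloor\sqrt v\rfloor$. Draw a tile $T$ by choosing an $m$-subset $S$ of $I$ and a point of $\{0,1\}^{I\setminus S}$ uniformly at random. For $x\in\{0,1\}^I$ define

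$$\rho_S(x)=\begin{cases}2^m/(m+1)&\text{if } x_S\in\Delta_S,\\ 0&\text{otherwise,}\end{cases}\qquad\qquad \rho(x)=\mathbb E_S\,\rho_S(x).$$

Then

$$\Pr(x\in T)=(m+1)2^{-v}\rho(x). \tag{7}$$

For uniformly random $x$, each $\rho_S$ has mean 1, and hence so has $\rho$. We claim that

$$\mathbb E_x\,\rho(x)^2\le e. \tag{8}$$

Fix two $m$-subsets $S,S'$ and put $R=S\cap S'$. Given $x_R$, the quantities $\rho_S(x)$ and $\rho_{S'}(x)$ depend on disjoint sets of variables, so they are conditionally independent. The function $\mathbb E[\rho_S\mid x_R]$ is nonnegative and has mean 1 over the $2^{|R|}$ equally likely values of $x_R$. It is therefore at most $2^{|R|}$, and

$$\mathbb E_x[\rho_S\rho_{S'}]=\mathbb E\big[\,\mathbb E[\rho_S\mid x_R]\;\mathbb E[\rho_{S'}\mid x_R]\,\big]\le2^{|R|}.$$

For fixed $S$ and uniformly random $S'$,

$$\mathbb E\,2^{|S\cap S'|}=\sum_{A\subseteq S}\Pr(A\subseteq S')\le\sum_{A\subseteq S}\Big(\frac mv\Big)^{|A|}=\Big(1+\frac mv\Big)^m\le e.$$

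Averaging over $S$ proves (8).

Now draw $\lceil2^v/(3\sqrt v)\rceil$ tiles independently. By (7) and $m+1>\sqrt v$, a given point $x$ remains uncovered with probability at most

$$e^{-\rho(x)/3}\le1-\frac{\rho(x)}3+\frac{\rho(x)^2}{18}.$$

By (8), the expected fraction of uncovered points is at most

$$\frac23+\frac e{18}<0.8177. \tag{9}$$

Some outcome therefore has the required property. ‖

The remaining points are covered by tiles in fresh variables. This type of recursion comes from the covering code constructions of Cooper, Ellis and Kahng [5] and Krivelevich, Sudakov and Vu [12].

**Theorem 2.** For every pattern system on a set $V$ of $u$ indices, $\{0,1\}^V$ is the union of at most $8\cdot2^u/\sqrt u$ tiles.

*Proof.* We use induction on $u$. If $|S|=1$, then $\Delta_S=\{0,1\}$, and the $2^{u-1}$ tiles belonging to $S$ cover the cube. This settles the case $u\le256$.

Let $u\ge257$. Partition $V$ into $I$ and $J$, with $|I|=v=\lceil u/8\rceil$. Take the tiles on $I$ given by Theorem 1, and multiply each of them by every point of $\{0,1\}^J$. For each $x\in\{0,1\}^I$ left uncovered, cover $\{x\}\times\{0,1\}^J$ by the induction hypothesis. The number of tiles used is at most

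$$2^u\Big(\frac1{3\sqrt v}+2^{-v}+0.82\cdot\frac8{\sqrt{u-v}}\Big).$$

Here $v\ge u/8$. Also $u-v\ge7(u-1)/8$, so that $u/(u-v)<1.15$. Hence the expression in parentheses, multiplied by $\sqrt u$, is at most

$$\frac{\sqrt8}3+\sqrt u\,2^{-u/8}+6.56\sqrt{1.15}<0.943+0.001+7.035<8.\quad\|$$

We can now prove the main result.

**Theorem 3.** Let $f$ be as in (1), and let $V\subseteq Q$ be a set of $u\ge1$ indices with $|Q_j\cap V|\le2$ for all $j\in N$. Then

$$\kappa(f)\le8\cdot\frac{2^n}{\sqrt u}.$$

In particular, every quadratic function has a complete set of at most $8\cdot2^n/\sqrt n$ lower bounding affine functions.

*Proof.* Fix $z\in\{0,1\}^{Q\setminus V}$. Then $h=f(\cdot,z)$ is a quadratic function on $\{0,1\}^V$. For each nonempty $S\subseteq V$ with $|S|^2\le u$, set the variables of $V\setminus S$ to zero. By Remark 2, the resulting function $h(\cdot,0)$ has a tight set $\Delta_S$ of $|S|+1$ points.

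A term of $h$ with two variables in $S$ has none in $V\setminus S$. Consequently $h(\cdot,y)-h(\cdot,0)$ is affine for every $y\in\{0,1\}^{V\setminus S}$, and $\Delta_S$ is tight for $h(\cdot,y)$ as well. By Remark 1, the product of any tile with $\{z\}$ is tight for $f$.

Theorem 2 now covers $\{0,1\}^V\times\{z\}$ by at most $8\cdot2^u/\sqrt u$ tight sets. There are $2^{n-u}$ choices of $z$. ‖

**Example 1.** Let $f(x)=3x_1x_2-2x_1x_3+x_2x_3$ and $S=\{1,2\}$. The set $\Delta_S=\{00,10,01\}$ is tight for $3x_1x_2$. Its two tiles, with $x_3=0$ and $x_3=1$, are served by the lower bounding functions

$$-2x_3\qquad\text{and}\qquad-2x_1+x_2+x_3-1.$$

The points $110$ and $111$ remain. They form a tile for the set $\{3\}$, served by $4x_1+4x_2-x_3-5$. These three functions are a complete set. ‖

Call a lower bounding function *termwise* if it is a sum of affine functions, one for each term of (1), each lower bounding for its own term. All the functions $g_M+h^-_\varphi$ in Theorems 6 and 7 of [4] are termwise. The next result shows that no selection from them yields Theorem 3.

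**Theorem 4.** For every $n\ge2$ there is a function $f(x)=\sum_{i<j}a_{ij}x_ix_j$, with all $a_{ij}=\pm1$, for which every complete set of termwise functions has at least $2^n/(2\log_2n+9)$ members.

*Proof.* Let $f$ be of the stated form, and let $T\ne\emptyset$ be the set on which some termwise function equals $f$. Each summand then equals its own term on $T$. Applying (6) to that summand, we find:

(∗) If $a_{ij}=1$, the pair $(x_i,x_j)$ does not take both values $(0,0)$ and $(1,1)$ on $T$. If $a_{ij}=-1$, it does not take both values $(0,1)$ and $(1,0)$.

Fix $t\in T$, and define

$$A_i=\{x\in T:x_i\ne t_i\},\qquad K=\{i:A_i\ne\emptyset\}.$$

By (∗), no pair of variables takes all four values on $T$. Since the value $(t_i,t_j)$ is taken, any two sets $A_i,A_j$ are disjoint or nested.

Order $K$ by inclusion of the sets $A_i$, breaking ties by index. The elements above any given one form a chain, so this is the order of a rooted forest. Two indices are comparable exactly when their sets intersect. For $x\in T$, the set $\{i:x\in A_i\}$ is either empty or consists of one index and all indices above it. As this set determines $x$,

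$$|T|\le|K|+1. \tag{10}$$

Let $i,j\in K$ be distinct. If they are comparable, $(x_i,x_j)$ takes the values $(t_i,t_j)$ and $(1-t_i,1-t_j)$. If not, it takes the values $(1-t_i,t_j)$ and $(t_i,1-t_j)$. In either case (∗) determines $a_{ij}$. Thus the signs within any $k$-subset $K'$ of $K$ are determined by $t_{K'}$ and the forest order induced on $K'$. A rooted forest is specified by the parent of each vertex, so at most $2^k(k+1)^k$ sign patterns on $K'$ can arise in this way.

Take $k=\lceil2\log_2n\rceil+8$, and choose the $a_{ij}$ independently and uniformly from $\{-1,1\}$. The probability that some $k$-subset of $Q$ carries one of these patterns is at most

$$\binom nk2^k(k+1)^k2^{-k(k-1)/2}\le\big(4en\,2^{-(k-1)/2}\big)^k<1,$$

because $4e<2^{7/2}$. Hence for some choice of signs we always have $|K|\le k-1$. By (10), no termwise function then equals $f$ at more than $k<2\log_2n+9$ points. ‖

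For functions of higher degree, a pattern that is tight in one face need not be tight in a parallel face. We show that it usually is, as long as the faces are small and close together. An *edge* of the cube is a pair $\{x,x^i\}$, and $i$ is its *direction*. A function $P$ *cuts* an edge if $P\ge0$ at one end and $P<0$ at the other. We quote the following result.

**Theorem A** ([14]). *Let $1\le d\le n$, and let $P$ be a real polynomial of degree at most $d$ on $\{0,1\}^n$. Then the sign of $P$ has average sensitivity at most $8d\sqrt n$. Equivalently, $P$ cuts at most $4d\sqrt n\,2^n$ edges.*

**Theorem 5.** Let $d$ and $u$ be positive integers with $\sqrt n\ge64^u d$. Then every $f$ of degree at most $d$ satisfies

$$\kappa(f)\le11\cdot\frac{2^n}{\sqrt u}.$$

*Proof.* Let $S\subseteq Q$ have $m$ elements, $1\le m\le\sqrt u$. Let $\Delta\subseteq\{0,1\}^S$ consist of $m+1$ affinely independent points, and let $w\in\{0,1\}^S$. Write $w=\sum_{y\in\Delta}\alpha_yy$ with $\sum_y\alpha_y=1$, and define the *test*

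$$P_{\Delta,w}(z)=f(w,z)-\sum_{y\in\Delta}\alpha_yf(y,z),\qquad z\in\{0,1\}^{Q\setminus S}.$$

The sum is the value at $w$ of the unique affine function that agrees with $f(\cdot,z)$ on $\Delta$. Hence $\Delta$ is tight for $f(\cdot,z)$ if and only if $P_{\Delta,w}(z)\ge0$ for all $w$. Each $S$ has at most $2^{m(m+2)}\le2^{3u}$ tests, all of degree at most $d$.

For a $u$-subset $V$ of $Q$, consider the faces $\{0,1\}^V\times\{z^0\}$ with $z^0\in\{0,1\}^{Q\setminus V}$. Call such a face *steady* if, for every $S\subseteq V$ as above, no test for $S$ cuts an edge of $\{0,1\}^{V\setminus S}\times\{z^0\}$.

On a steady face, use Remark 2 to choose an affinely independent tight set $\Delta_S$ for $f(\cdot,0,z^0)$. Its tests are nonnegative at $(0,z^0)$, and therefore throughout $\{0,1\}^{V\setminus S}\times\{z^0\}$. By Remark 1, all the resulting tiles are tight. By Theorem 2, the steady faces together are covered by at most $8\cdot2^n/\sqrt u$ tight sets.

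Now choose $V$ uniformly at random. The number of unsteady faces is at most the number of triples consisting of a set $S\subseteq V$, a test for $S$, and an edge cut by that test with direction in $V\setminus S$. By Theorem A, a test cuts at most $4d\sqrt n\,2^n$ edges. Given that $S\subseteq V$, any direction outside $S$ lies in $V$ with probability $(u-m)/(n-m)\le u/n$. Finally, $\sum_S\Pr(S\subseteq V)\le2^u$. Hence for some $V$ the number of unsteady faces is at most

$$2^u\cdot2^{3u}\cdot\frac{4du\,2^n}{\sqrt n}.$$

Single points are tight, so each unsteady face is covered by $2^u$ tight sets. These add up to at most

$$4u\,2^{5u}\frac d{\sqrt n}\,2^n\le4u\,2^{-u}\,2^n\le3\cdot\frac{2^n}{\sqrt u}.\quad\|$$

## 3. Linearizing Inequalities of Given Degree in 0-1 Variables

A 0-1 point is *feasible* if it satisfies (2), and *infeasible* otherwise. By (3), the complete sets of section two yield linearizations for all right hand sides at once. We first show that Theorem 3 cannot be improved by more than a constant factor, even if $b$ is fixed and arbitrary linear inequalities are admitted.

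An infeasible point $x$ is *isolated* if $x^i$ is feasible for all $i\in Q$. The following observation underlies the parity example of Jeroslow [10].

**Remark 3.** The number $\tau(f,b)$ is at least the number of isolated infeasible points.

*Proof.* Let $x\ne y$ be two such points, and choose $i$ with $x_i\ne y_i$. The points $x^i$ and $y^i$ satisfy every inequality of a linearization. By (6), none of these inequalities is violated by both $x$ and $y$. ‖

**Theorem 6.** Let $1\le u\le n$. If $f$ satisfies the hypothesis of Theorem 3, then $\tau(f,b)\le8\cdot2^n/\sqrt u$ for every $b$. For some such $f$ and $b$,

$$\kappa(f)\ge\tau(f,b)\ge\lceil2^{n-u-1}\rceil\,W_u\ge\frac{2^n}{4\sqrt u}.$$

In particular, (4) holds.

*Proof.* The upper bound follows from (3) and Theorem 3. For the lower bound, let $\pi(x)$ equal 0 if $\sum_{i\notin V}x_i$ is even, and 1 otherwise. Take

$$f(x)=-\Big(\sum_{i\in V}x_i-\lfloor u/2\rfloor\Big)^2-\pi(x),\qquad b=-1.$$

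No term of $f$ contains three variables of $V$. A point is infeasible exactly when $|x_V|=\lfloor u/2\rfloor$ and $\pi(x)=0$. There are $\lceil2^{n-u-1}\rceil W_u$ such points, and all are isolated. Apply Remark 3 and the standard estimate $W_u\ge2^u/(2\sqrt u)$. The case $u=n$ gives (4). ‖

When the degree exceeds two and only one right hand side is of interest, we can do better than Theorem 5. For an infeasible point $y$, let $L(y)$ be the set of $i$ for which $y^i$ is also infeasible, and consider

$$\delta_{L(y)}(x,y)+2\,\delta_{Q\setminus L(y)}(x,y)\ge2. \tag{11}$$

The 0-1 points violating (11) are exactly $y$ and its infeasible neighbors. Covering the infeasible points by such stars is a familiar device; see [17], and [13] for the monotone case. We select the stars by the usual random construction of a dominating set [2, Theorem 1.2.2].

**Theorem 7.** If exactly $E$ edges join a feasible point to an infeasible one, then (2) has a linearization consisting of at most

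$$\frac En+\frac{1+\ln n}n\,2^n$$

inequalities of the form (11).

*Proof.* Select each infeasible point independently with probability $p=(\ln n)/n$. Then add every infeasible point that is neither selected nor adjacent to a selected point. The inequalities (11) for the selected and added points form a linearization.

If the infeasible point $x$ has $s(x)$ feasible neighbors, it is added with probability at most

$$e^{-p(n-s(x))}=n^{s(x)/n-1}\le\frac1n+\frac{s(x)}n.$$

The last step uses the convexity of $n^{\theta-1}$ for $0\le\theta\le1$. Since the numbers $s(x)$ sum to $E$, the expected number of inequalities is at most $2^np+2^n/n+E/n$. ‖

**Example 2.** Let $f$ be as in Example 1 and $b=0$. The infeasible points are $110$, $111$ and $011$. For $y=111$ we have $L(y)=\{1,3\}$, and (11) becomes $x_1+2x_2+x_3\le2$. This single inequality is a linearization. ‖

**Theorem 8.** For all $2\le d\le n$,

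$$\frac{2^n}{24}\min\Big\{1,\frac d{\sqrt n}\Big\}\le\tau(n,d)\le2^n\min\Big\{\frac12,\frac{5d}{\sqrt n}\Big\}.$$

*Proof.* Every edge is tight by Remarks 1 and 2, so $\tau(f,b)\le\kappa(f)\le2^{n-1}$. Theorem A, applied to $b-f$, gives $E\le4d\sqrt n\,2^n$. Since $1+\ln n\le2\sqrt n\le d\sqrt n$, Theorem 7 gives $\tau(f,b)\le5d\,2^n/\sqrt n$.

For the lower bound, note that $|x|$ has variance $n/4$ when $x$ is uniformly random. By Chebyshev's inequality, at most $2^{n-2}$ points satisfy $\big||x|-n/2\big|\ge\sqrt n$. Hence at least $2^{n-2}$ points have $|x|$ even and $\big||x|-n/2\big|<\sqrt n$. On these points $|x|$ takes at most $\lceil\sqrt n\rceil\le2\sqrt n$ values.

Let $H$ consist of the $\lfloor d/2\rfloor$ most frequent of these values, or of all of them if there are fewer. Since $\lfloor d/2\rfloor\ge d/3$, the number of points with $|x|\in H$ is at least

$$2^{n-2}\min\Big\{1,\frac d{6\sqrt n}\Big\}\ge\frac{2^n}{24}\min\Big\{1,\frac d{\sqrt n}\Big\}.$$

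These are exactly the points that violate

$$-\prod_{k\in H}\Big(\sum_{i\in Q}x_i-k\Big)^2\le-1,$$

an inequality of degree at most $d$. They all have even weight, so they are isolated, and Remark 3 applies. ‖

**Corollary 8.1.** Let $d=d(n)$ satisfy $2\le d\le n$. As $n\to\infty$, the following are equivalent:

(i) $d=o(\sqrt n)$;

(ii) $\kappa(n,d)=o(2^n)$;

(iii) $\tau(n,d)=o(2^n)$.

*Proof.* Under (i), Theorem 5 applies with $u\to\infty$, which gives (ii). By (3), (ii) implies (iii). By Theorem 8, (iii) implies (i). ‖

## 4. A Procedure for Linearizing Quadratic 0-1 Programs

For a quadratic $f$, the proofs of Theorems 1–3 give the following procedure. It starts with $V=Q$ and returns a list of tiles covering $\{0,1\}^V$.

1. If $|V|\le256$, return all edges of $\{0,1\}^V$ in one direction. Otherwise partition $V$ into $I$ and $J$, with $|I|=v=\lceil|V|/8\rceil$.

2. Draw $\lceil2^v/(3\sqrt v)\rceil$ tiles on $I$ as in Theorem 1. For each set $S$ drawn, compute $\Delta_S$ and its affine function by the lifting of Remark 2, in a fixed order and with all other variables at zero. Repeat the draw until at most $0.82\cdot2^v$ points are uncovered.

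3. Apply the procedure to $J$. Return the tiles of step 2, multiplied by every point of $\{0,1\}^J$, together with the tiles for $J$, multiplied by every uncovered point of $\{0,1\}^I$.

Each tile is then converted into a lower bounding function as in Theorem 3 and Remark 1. For the constant $K$ of Remark 1 one may take the sum of the absolute values of the coefficients of $f$ and $g$.

By (9) and Markov's inequality, a draw in step 2 succeeds with probability greater than $1/400$. Each draw takes at most $2^{v+\sqrt v}$ times a polynomial in $n$ arithmetic operations. The expected total number of operations is therefore at most $2^n$ times a polynomial in $n$. By Theorem 6, this is within a polynomial factor of the worst-case size of the output. The same tiles remain tight when the linear part of $f$ is changed, and the same affine functions serve every right hand side.

These results concern growth rates. The bound of Theorem 3 falls below $2^{n-1}$ only for $u>256$, and we have not tested the procedure computationally. Two questions remain open: whether $\kappa(n,2)=W_n$, which would strengthen Spink's theorem [16], and whether $\kappa(n,d)=O(d\,2^n/\sqrt n)$ for $d\ge3$.
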